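# Minimax Optimization with a Low-Dimensional Player: A $\sqrt{n/\epsilon}$ Rate and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the cost of smooth convex-concave minimax optimization depends on the dimension $n$ of the smaller player. We give a method that finds an $\epsilon$-saddle point with $\tilde O(n+\sqrt{n/\epsilon})$ classical gradient queries, or as many quantum function value queries, however large the other player is. The best previous bounds of this kind were $O(1/\epsilon)$ and $\tilde O(n/\sqrt\epsilon)$.

Our main theorem shows that the new rate is optimal, up to logarithms, among deterministic first-order methods whenever $\epsilon^{-1/3}\le n\le\epsilon^{-1}$. Quadratic problems need only $O(n+\epsilon^{-1/2})$ queries, so general smooth problems are polynomially harder than quadratic ones. The proof builds a resisting oracle that hides an $n$-dimensional point for far more than $n$ queries. Both results extend to strongly-convex-strongly-concave problems.

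## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}h(x,y),\tag{1}$$

where $h$ is smooth and convex-concave, and $\mathcal X\subset\mathbb R^m$ and $\mathcal Y\subset\mathbb R^n$ are Euclidean balls. We write $d=m+n$ and assume, by symmetry, that $n\le m$. The two dimensions are often very different. In AUC maximization [20] and fairness-aware learning [12], a large model plays against a few variables. In a Lagrangian, $n$ is the number of constraints.

The extragradient method solves (1) with $O(\epsilon^{-1})$ gradient queries [14], which is optimal when both dimensions are large [17, 21]. Cutting-plane methods use $\tilde O(d)$ queries [7]. When only $n$ is small, one can run cutting planes in $y$ and an accelerated method in $x$, at a cost of $\tilde O(n\epsilon^{-1/2})$ [5, 19]. This gives no gain once $n\ge\epsilon^{-1/2}$. The recent $\tilde O(\epsilon^{-2/3})$ rate of [9] concerns bilinear games with a simplex player and does not apply to (1).

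A quantum computer can estimate a gradient from $\tilde O(1)$ function values [8, 3]. Liu, Wan, Zhang, Sun and Lui [13] combined this with lazily updated Hessian estimates. For functions with a Lipschitz Hessian they obtained $\tilde O(d+d^{2/3}\epsilon^{-2/3})$ value queries, and they left the dependence on the dimension open. Their bound sees only the sum $m+n$, which suggests a first question.

*How much does one small player reduce the cost of minimax optimization?*

The existing first-order lower bounds for (1) come from quadratic functions [17, 21], as do the recent dimension-dependent quantum bounds for convex minimization [1, 4]. If $h$ is quadratic, $n+1$ gradient queries reveal every term that involves $y$. Then $\max_yh(x,y)$ is a smooth function plus a known one, and accelerated proximal gradient minimizes it in $O(\epsilon^{-1/2})$ further queries. This suggests a second question.

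*Do the costs of the two players always add, as they do for quadratics?*

Our contributions are the following, and Table 1 compares them with earlier work.

- We give a level-splitting method with query complexity $\tilde O(n+\sqrt{n/\epsilon})$ (Theorem 4.2). It improves on both $\epsilon^{-1}$ and $n\epsilon^{-1/2}$ throughout $1\ll n\ll\epsilon^{-1}$, and it runs on a quantum value oracle without a Lipschitz Hessian.
- We prove that deterministic first-order methods need $\tilde\Omega(\min\{m,\epsilon^{-1},\sqrt{n/\epsilon},n\epsilon^{-1/3}\})$ queries (Theorem 5.1). This settles the deterministic complexity for all $m\ge n\ge\epsilon^{-1/3}$ and answers the second question negatively. For $n=\epsilon^{-1/2}$ and large $m$, earlier bounds placed the exponent of $1/\epsilon$ between $1/2$ and $1$. It equals $3/4$.
- For $\mu$-strongly-convex-strongly-concave problems we obtain $\tilde O(n+\sqrt{n/\mu})$ queries and the corresponding lower bound (Theorem 4.3 and Corollary 5.2).

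**Table 1.** Queries needed for an $\epsilon$-saddle point, with unit radii and smoothness constants. The lower bounds are for deterministic methods and large $m$. HAQZO$^+$ needs a Lipschitz Hessian, but depends only logarithmically on the Lipschitz constant of the gradient.

| Result | Oracle | Queries | Reference |
|---|---|---|---|
| Extragradient | gradient | $O(\epsilon^{-1})$ | [14] |
| Cutting planes in $(x,y)$ | gradient | $\tilde O(d)$ | [7] |
| Cutting planes in $y$ | gradient | $\tilde O(n\epsilon^{-1/2})$ | [5, 19] |
| HAQZO$^+$ | quantum value | $\tilde O(d+d^{2/3}\epsilon^{-2/3})$ | [13] |
| **Level splitting** | gradient or quantum value | $\tilde O(n+\sqrt{n/\epsilon})$ | Theorem 4.2 |
| Lower bound by quadratics | gradient | $\Omega(\min\{n,\epsilon^{-1}\}+\epsilon^{-1/2})$ | [16, 17] |
| **Lower bound**, $\epsilon^{-1/3}\le n\le\epsilon^{-1}$ | gradient | $\tilde\Omega(\sqrt{n/\epsilon})$ | Theorem 5.1 |

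## 2 Preliminaries

The balls $\mathcal X$ and $\mathcal Y$ have radius $R$ and are centered at the starting point, which we take to be the origin.

**Assumption 2.1.** The function $h:\mathbb R^m\times\mathbb R^n\to\mathbb R$ is convex-concave and has an $L_1$-Lipschitz gradient. Moreover $\|\nabla h\|\le L_0$ on $\mathcal X\times\mathcal Y$, where $L_0\ge3L_1R$.

**Definition 2.2.** A pair $(\hat x,\hat y)\in\mathcal X\times\mathcal Y$ is an *$\epsilon$-saddle point* if
$$\max_{y\in\mathcal Y}h(\hat x,y)-\min_{x\in\mathcal X}h(x,\hat y)\le\epsilon .$$
We put $\kappa=L_1R^2/\epsilon$ and assume $\kappa\ge1$.

**Definition 2.3.** A *first-order oracle with error $\eta$* returns, at any point of $\mathbb R^d$, estimates with $|\tilde h-h|\le\eta R$ and $\|\tilde\nabla h-\nabla h\|\le\eta$. A *deterministic first-order method* uses the exact oracle and chooses each query, and its output, as an arbitrary function of the earlier answers. A *quantum value oracle with accuracy $\epsilon_0$* is the unitary $|z\rangle|b\rangle\mapsto|z\rangle|b\oplus\tilde h(z)\rangle$, where $|\tilde h-h|\le\epsilon_0$.

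We count only queries. The notation $\tilde O$ hides logarithms of $d$, $L_0R/\epsilon$ and the inverse failure probability.

## 3 Gradient Estimation and Basic Subroutines

The three tools in this section are standard.

**Lemma 3.1** ([13, Lemma 3.2], based on [8, 3]). *Let $f:\mathbb R^d\to\mathbb R$ be Lipschitz with an $L$-Lipschitz gradient. Using $O(\log(d/\delta))$ calls to a quantum value oracle of accuracy $\epsilon_0$, one can estimate $\nabla f(z)$ to Euclidean error $1500d\sqrt{L\epsilon_0}$ with probability at least $1-\delta$.*

Our $h$ need not be globally Lipschitz. We therefore apply the lemma to $h-\tilde h(z)$ multiplied by a smooth radial cutoff of radius $R$ around $z$. For $\|z\|=O(R)$, this function is $O(L_0)$-Lipschitz and $O(L_0/R)$-smooth, and it has the same gradient at $z$.

**Lemma 3.2** (Proximal step). *Let $\bar x\in\mathcal X$, $y\in\mathcal Y$ and $\lambda,\xi>0$. With $O\big(\sqrt{1+L_1/\lambda}\,\log(2+(L_0R+\lambda R^2)/\xi)\big)$ first-order queries of inverse polynomial error, one can find $x^+\in\mathcal X$ such that*
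$$h(x^+,y)-h(x,y)\le\tfrac\lambda2\big(\|x-\bar x\|^2-\|x-x^+\|^2\big)+\xi\qquad\text{for all }x\in\mathcal X.\tag{2}$$

**Lemma 3.3** (Cutting-plane certificate, cf. [15]). *Let $K_1\subset\mathbb R^k$ be a convex body of diameter $D$. For $j\le M$, let $y_j$ be the centroid of $K_j$, let $\|s_j\|\le B$, and let $K_{j+1}=\{y\in K_j:\langle s_j,y-y_j\rangle\ge0\}$. There is a probability vector $w$, computable from these data, with*
$$\max_{y\in K_1}\sum_jw_j\langle s_j,y-y_j\rangle\le BD\,e^{-M/(3k)}.$$

## 4 Speedups for Unbalanced Minimax Optimization

### 4.1 Testing a Level

The methods of [5, 19] solve a full minimization problem in $x$ for every cut in $y$. We take only a short proximal step and compare the resulting value with a guess $\nu$ for the value of the game. A low value is used to cut in $y$, and a high value is used to move $x$. Set
$$M=\lceil3n\ln(32L_0R/\epsilon)\rceil,\qquad\lambda=\frac{\epsilon M}{16R^2},\qquad\xi=\frac\epsilon{16}.$$

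**Algorithm 1** LevelTest$(\nu)$

1. Set $K=\mathcal Y$ and $\bar x=0$. Start two empty lists $\mathcal A$ and $\mathcal B$.
2. Repeat until one list has $M$ entries:
   - Let $y$ be the centroid of $K$, and compute $x^+$ by Lemma 3.2.
   - If $\tilde h(x^+,y)\le\nu$, put $s=\tilde\nabla_yh(x^+,y)$, append $(x^+,y,s)$ to $\mathcal A$, and set $K\leftarrow\{y'\in K:\langle s,y'-y\rangle\ge0\}$.
   - Otherwise append $y$ to $\mathcal B$ and set $\bar x\leftarrow x^+$.
3. If $\mathcal A=((x_j,y_j,s_j))_j$ is full, return $\hat x=\sum_jw_jx_j$, with $w$ from Lemma 3.3. Otherwise return the average $\hat y$ of $\mathcal B$.

**Lemma 4.1.** *Let the oracle error be at most $\epsilon/(24R)$ and small enough for Lemma 3.2. Algorithm 1 makes $\tilde O(n+\sqrt{n\kappa})$ queries. It returns either $\hat x$ with $\max_{\mathcal Y}h(\hat x,\cdot)\le\nu+\epsilon/4$, or $\hat y$ with $\min_{\mathcal X}h(\cdot,\hat y)\ge\nu-\epsilon/4$.*

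### 4.2 The Level-Splitting Method

**Algorithm 2** LevelSplit

1. Set $(\hat x,\hat y)=(0,0)$ and $\nu_\pm=\tilde h(0,0)\pm2L_0R$.
2. While $\nu_+-\nu_->\epsilon/2$, run LevelTest at $\nu=(\nu_++\nu_-)/2$. If it returns a point of $\mathcal X$, store it as $\hat x$ and set $\nu_+\leftarrow\nu$. Otherwise store it as $\hat y$ and set $\nu_-\leftarrow\nu$.
3. Return $(\hat x,\hat y)$.

**Theorem 4.2.** *Under Assumption 2.1, Algorithm 2 deterministically finds an $\epsilon$-saddle point with*
$$\tilde O\Big(n+\sqrt{nL_1R^2/\epsilon}\Big)$$
*first-order queries. With probability $1-\delta$, it does so with the same number of queries to a quantum value oracle of accuracy $\epsilon/\mathrm{poly}(d,L_0R/\epsilon)$.*

### 4.3 Restarts for Strongly-Convex-Strongly-Concave Problems

**Theorem 4.3.** *Let $h$ be $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, with an $L_1$-Lipschitz gradient. Suppose that its unconstrained saddle point satisfies $\|z^*\|\le R$. Restarting Algorithm 2 finds $z$ with $\|z-z^*\|\le2^{-J}R$ using $\tilde O\big(J(n+\sqrt{nL_1/\mu})\big)$ first-order queries or sufficiently accurate quantum value queries.*

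## 5 A Matching Lower Bound

### 5.1 Main Result

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $\kappa=L_1R^2/\epsilon\ge C$ and $m\ge n\ge C\log\kappa$. Consider a deterministic first-order method that makes at most*
$$\frac{\min\{m,\ \kappa,\ \sqrt{n\kappa},\ n\kappa^{1/3}\}}{C\log^3\kappa}\tag{3}$$
*queries. There is a function $h$ satisfying Assumption 2.1, with an unconstrained saddle point $(x^*,y^*)\in\mathcal X\times\mathcal Y$, on which the output $\hat x$ obeys*
$$h(\hat x,y^*)-h(x^*,y^*)>\epsilon.$$

The last expression is at most the primal error $\max_{\mathcal Y}h(\hat x,\cdot)-h(x^*,y^*)$, and hence at most the gap of Definition 2.2.

**Corollary 5.2.** *(a) For $m\ge n\ge\kappa^{1/3}$, the deterministic first-order complexity of (1) is*
$$\tilde\Theta\big(\min\{m,\ \kappa,\ \sqrt{n\kappa}\}\big).$$
*(b) In the setting of Theorem 4.3, the lower bound (3) holds with $\kappa=\Theta(L_1/\mu)$ for finding $z$ with $\|z-z^*\|^2\le\mu R^2/L_1$.*

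**Remark 5.3.** The theorem also limits quantum methods that are deterministic apart from their value and gradient estimates, and that are correct for every estimate within tolerance. Exact answers are admissible estimates for such methods. The theorem does not cover general randomized or quantum algorithms.

### 5.2 Smooth Functions from Cuts

A *cut* is a triple $c=(p,s,a)\in\mathbb R^m\times\mathbb R^n\times\mathbb R$. We view it as the affine function $c(y)=a+\langle s,y\rangle$ placed at the point $p$. For $\Lambda>0$ and a polytope $\mathcal C$ of cuts, define
$$Q_{x,y}(c)=c(y)+\frac\Lambda2\|x-p\|^2+\frac1{2\Lambda}\|s\|^2,\qquad h_{\mathcal C}(x,y)=\min_{c\in\mathcal C}Q_{x,y}(c).$$
This is the Moreau–Yosida regularization of a saddle function.

**Lemma 5.4.** *The function $h_{\mathcal C}$ is convex-concave and has a $\Lambda$-Lipschitz gradient. If $(p,s,a)$ attains the minimum, then $\nabla h_{\mathcal C}(x,y)=(\Lambda(x-p),s)$.*

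Write $Q_t=Q_{x_t,y_t}$ for the $t$-th query. Our oracle picks a cut $c_t=(p_t,s_t,a_t)$ and reports the value $Q_t(c_t)$ and the gradient $(\Lambda(x_t-p_t),s_t)$. With $q_t=y_t+s_t/\Lambda$, define the *slack*
$$S_t(c)=c(q_t)-c_t(q_t)+\Lambda\langle p_t-x_t,\,p-p_t\rangle.$$
This affine function of $c$ is the derivative of $Q_t$ at $c_t$ in the direction $c-c_t$. So the answer is correct for $h_{\mathcal C}$ whenever $c_t\in\mathcal C$ and $S_t\ge0$ on $\mathcal C$. Such inequalities are convex-concave interpolation conditions; see [10].

### 5.3 The Resisting Oracle

A classical resisting oracle [16] spends a new orthogonal direction on every query. We can do this in $x$, but in $y$ we must survive $N\gg n$ queries.

At each query, our oracle lowers the function slightly along a new direction $e_t$ in $x$. It compensates by tilting the new cut along a random unit vector $v_t\in\mathbb R^n$. The tilt raises the cut at a point $y^*\propto\sum_tv_t$ that is fixed only at the end. The difficulty is that a tilt also changes the slacks of earlier answers, and there are too many of them to be orthogonal to. We use exact orthogonality for recent answers and a potential function for older ones.

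**Parameters.** Let $N=2^\ell$, with $4(\ell+6)\le n\le N$ and $m\ge2N+2$. Put
$$\omega=4\sqrt{\frac\ell n},\quad\beta=\frac1{8\omega\sqrt N},\quad G=\Big\lceil\frac{8N}n\Big\rceil,\quad\Theta=1+8\Big(\frac{8\ell\omega}\beta\Big)^2,\quad\Lambda=\frac{256N}n(\ell^3+\Theta\ell).$$
Then
$$G\le\omega^2N,\qquad\Lambda\ge8/\beta,\qquad\Lambda=O\big(\ell^3N/n+\ell^5N^2/n^3\big).\tag{4}$$

Split the rounds $1,\dots,N$ into consecutive *blocks* of length $\lfloor n/8\rfloor$, the last possibly shorter. There are at most $17N/n$ blocks. Let $O_t$ be the set of rounds in the blocks before that of $t$. For a list $S=(S_i)_{i\in O}$, define the soft minimum
$$\sigma(S)=\Big(\frac1{|O|}\sum_{i\in O}S_i^{-\ell}\Big)^{-1/\ell}.$$
We set $\sigma(S)=0$ if some entry is not positive, and $\sigma(S)=\infty$ if $O$ is empty.

**Candidates.** Put $\pi_t=15(e_1+\dots+e_t)$ and $u_t=v_1+\dots+v_t$. Let $W_t=\mathrm{span}\{u_j:j<t,\ G\mid j\}$, and let $P_t$ be the projector onto $W_t^\perp$. Start from $c_0=(0,0,1)$. The set $\mathcal F_t$ of *candidates* consists of all cuts
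$$\sum_{j=0}^{t-1}w_jc_j+\alpha\big(\pi_{t-1},\,-2r,\,\|r\|^2\big)+\big(\tau e_t,\ 0,\ \alpha-\tau+2\Lambda\tau^2+\chi\big),\tag{5}$$
where
$$w_j\ge0,\qquad\alpha=1-\sum_jw_j,\qquad0\le\tau\le\alpha,\qquad r\in W_t^\perp,\qquad\chi\ge0.$$
The middle term of (5) is a tangent plane to $-\|P_ty\|^2$. This paraboloid plays a role similar to the wall function of [2]. The random step orthogonal to the gradient of a potential, in Step 4 below, is borrowed from algorithmic discrepancy theory [11].

**Algorithm 3** Round $t$ of the resisting oracle

1. Receive $(x_t,y_t)$. Choose a unit vector $e_t$ orthogonal to $x_1,\dots,x_t$ and $e_1,\dots,e_{t-1}$.
2. Let $\bar c=(\bar p,\bar s,\bar a)$ minimize $Q_t$ over $\mathcal F_t$, with parameters $\bar w_j,\bar\alpha,\bar\tau,\bar r$. For $i<t$ put
$$\hat S_i=\sum_j\bar w_jS_i(c_j),\qquad d_i=\|P_tq_i-\bar r\|.$$
3. Call the round *tilted* if $\bar\tau>0$ and $\sigma((\hat S_i)_{i\in O_t})\ge\Theta\bar\tau$. Otherwise call it *plain*.
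4. Let $E_t$ be the orthogonal complement of all of the following:
   - the subspace $W_t$ and the vectors $u_{t-1},y_t,\bar s,\bar r$;
   - the vectors $q_i$ for the earlier rounds $i$ of the current block;
   - in a tilted round, the vector $\sum_{i\in O_t}(\hat S_i+\bar\tau d_i^2)^{-\ell-1}q_i$;
   - the vector $\sum_j\bar w_jb_{j,I}$ for each dyadic interval $I\subseteq[N]$ containing $t$, with $b_{j,I}$ as recorded in Step 6.

   Let $v_t$ be the normalized sum of an orthonormal basis of $E_t$, taken with independent random signs.
5. In a plain round, set $c_t=c'=\bar c$, $\theta=1$ and $\rho=0$. In a tilted round, set
$$\rho=8\bar\tau/\beta,\qquad c^+=\bar c+(0,\ \rho v_t,\ -\Lambda\bar\tau^2),$$
   and let $c_t=\theta c^++(1-\theta)c'$ minimize $Q_t$ over $\theta\in[0,1]$ and $c'\in\mathcal F_t$. Primes denote the parameters of $c'$.
6. Answer with $c_t$. Record $w_{tj}=\theta\bar w_j+(1-\theta)w'_j$, $\rho_t=\theta\rho$ and $\tau_t=\langle p_t,e_t\rangle$. For every dyadic interval $I$, starting from $b_{0,I}=0$, record
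$$b_{t,I}=\sum_{j<t}w_{tj}b_{j,I}+\mathbf 1[t\in I]\,\rho_tv_t.$$

Step 4 imposes at most $n/8+n/8+5+(\ell+1)\le n/2$ constraints, so $\dim E_t\ge n/2$. The randomness serves only to show that a good sequence of answers exists. We call a run *good* if the following hold.

- **(E1)** In every round $t$, $|\langle v_t,P_tq_i-\bar r\rangle|\le\omega d_i$ for all $i<t$.
- **(E2)** In every round $t$, $|\langle r,u_N-u_t\rangle|\le\omega\sqrt N\|r\|$ for $r\in\{\bar r,r'\}$.
- **(E3)** If $I$ and $I'$ are the left and right halves of a dyadic interval and $t\in I$, then $|\langle b_{t,I},\sum_{i\in I'}v_i\rangle|\le\omega\sqrt{|I|}\,\|b_{t,I}\|$.

**Lemma 5.5.** *Against every deterministic method, some run is good.*

**Lemma 5.6** (One round). *All minima in Algorithm 3 are attained. In each round, $\bar\tau\le1/(5\Lambda)$, $\theta\ge1/2$ and $\bar\tau/2\le\tau_t\le2\bar\tau$. Moreover $S_t\ge0$ on $\mathcal F_t$, and*
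$$S_t\big(\pi_t,-2r,\|r\|^2\big)\ge0\qquad\text{for all }r\in W_t^\perp.\tag{6}$$

**Lemma 5.7** (Consistency). *In a good run, $S_i(c_j)\ge0$ for all $1\le i\le N$ and $0\le j\le N$.*

**Lemma 5.8** (The hidden point). *In a good run, $y^*=\beta u_N$ satisfies $c_t(y^*)\ge1/2$ for all $t$.*

After the method stops, we add one cut of constant height $0$ at a point it has not found. This creates a saddle point of value $0$, while Lemma 5.8 keeps $h(\hat x,y^*)$ large.

## 6 Conclusion

One player of dimension $n$ multiplies the cost of accelerated convex minimization by at most $\tilde O(\sqrt n)$. For deterministic methods this factor is necessary when $\kappa^{1/3}\le n\le\kappa$ and $m$ is large, although no quadratic instance requires it.

Three questions remain open. Our bounds do not match for $n<\kappa^{1/3}$, although Theorem 5.1 exceeds the additive bound for all $\kappa^{1/6}\ll n\ll\kappa$. Our hard function depends on the method, so randomized or quantum algorithms might beat $\sqrt{n\kappa}$. Finally, the hard function does not have a Lipschitz Hessian, and that assumption may permit a faster rate.

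## A Auxiliary Lemmas

On nonempty nonnegative lists, $\sigma$ is a power mean with a negative exponent. It is therefore monotone, concave and positively homogeneous, and hence superadditive. Also $\sigma(\mathbf 1)=1$. Since $|O|\le2^\ell$, every entry satisfies $S_i\ge\sigma(S)/2$.

**Lemma A.1.** *Let $S_i>0$, $a_i\ge0$ and $\zeta_i^2\le a_iS_i/(4\ell^2)$. Suppose that $\sum_i(S_i+a_i)^{-\ell-1}\zeta_i=0$. Then every $S_i+a_i+\zeta_i$ is positive, and $\sigma(S+a+\zeta)\ge\sigma(S)$.*

*Proof.* Drop the index, and put $T=S+a$ and $\xi=\zeta/T$. Then
$$4\ell^2\xi^2\le aS/T^2\le\min\{a/T,\ 1/4\},$$
so $|\xi|\le1/(4\ell)$ and $T+\zeta>0$. Bernoulli's inequality gives $(1-\frac1{4\ell})^{\ell+2}\ge\frac14$. Taylor's theorem then yields
$$(1+\xi)^{-\ell}\le1-\ell\xi+4\ell^2\xi^2\le1+\frac aT-\ell\xi\le\Big(\frac TS\Big)^\ell-\ell\xi.$$
Hence $(T+\zeta)^{-\ell}\le S^{-\ell}-\ell T^{-\ell-1}\zeta$. Summing over $i$ proves the claim. ∎

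**Lemma A.2.** *If a vector $g$ is determined before $v_i$ is drawn, then for $j\ge i$,*
$$\Pr\Big[|\langle g,v_i+\dots+v_j\rangle|>\omega\sqrt{j-i+1}\,\|g\|\Big]\le2N^{-4}.$$

*Proof.* Condition on everything before $v_t$ is drawn, where $t\ge i$. Since $\cosh z\le e^{z^2/2}$ and $\dim E_t\ge n/2$, we have $\mathbb E\,e^{\lambda\langle g,v_t\rangle}\le e^{\lambda^2\|g\|^2/n}$ for all real $\lambda$. Chernoff's method gives the bound $2e^{-\omega^2n/4}=2e^{-4\ell}\le2N^{-4}$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3.2

Let $\phi(x)=h(x,y)+\frac\lambda2\|x-\bar x\|^2$, let $x^\circ$ minimize it on $\mathcal X$, and put $q=\lambda/(L_1+\lambda)$. By [18, Proposition 4], $k$ steps of accelerated projected gradient with gradient errors at most $\eta$ give
$$\phi(x^+)-\phi(x^\circ)=O\Big((1-\sqrt q)^k\big(\phi(\bar x)-\phi(x^\circ)\big)+\frac{\eta^2}{\lambda q}\Big).$$
With the stated number of steps and small enough $\eta$, this is at most $\xi'=\min\{\xi/2,\ \xi^2/(32\lambda R^2)\}$. Strong convexity gives $\|x^+-x^\circ\|\le\sqrt{2\xi'/\lambda}$ and
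$$\phi(x)\ge\phi(x^\circ)+\tfrac\lambda2\|x-x^\circ\|^2\ge\phi(x^+)+\tfrac\lambda2\|x-x^+\|^2-\xi'-2R\sqrt{2\lambda\xi'}.$$
The last two terms total at most $\xi$, and $\phi(x^+)\ge h(x^+,y)$. This proves (2). ∎

### B.2 Proof of Lemma 3.3

If some $s_j=0$, put all the weight on it. Otherwise let $y^\circ$ attain $V=\max_{y\in K_1}\min_j\langle s_j,y-y_j\rangle$. If $V>0$, then $K_{M+1}$ contains $y^\circ+\frac V{BD}(K_1-y^\circ)$.

By Grünbaum's theorem [6], a halfspace through the centroid keeps at most a fraction $1-1/e$ of the volume. Hence $(V/BD)^k\le(1-1/e)^M\le e^{-M/3}$. The minimax theorem now supplies $w$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4.1

There are fewer than $2M$ iterations, and each costs $\tilde O(\sqrt{1+\kappa/M})$ queries. The total is $\tilde O(M+\sqrt{M\kappa})$.

Suppose $\mathcal A$ is full. Apply Lemma 3.3 with $B=2L_0$ and $D=2R$. By convexity and concavity, every $y\in\mathcal Y$ satisfies
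$$h(\hat x,y)\le\sum_jw_jh(x_j,y)\le\nu+3\eta R+\sum_jw_j\langle s_j,y-y_j\rangle\le\nu+\frac\epsilon8+\frac\epsilon8.$$

Suppose $\mathcal B$ is full. The center $\bar x$ moves only in the iterations recorded in $\mathcal B$, so (2) telescopes over them. Every $x\in\mathcal X$ therefore satisfies
$$h(x,\hat y)\ge\frac1M\sum_{y\in\mathcal B}h(x,y)\ge\nu-\eta R-\frac{2\lambda R^2}M-\xi\ge\nu-\frac\epsilon4.\qquad∎$$

### C.2 Proof of Theorem 4.2

The inequalities $\max_{\mathcal Y}h(\hat x,\cdot)\le\nu_++\epsilon/4$ and $\min_{\mathcal X}h(\cdot,\hat y)\ge\nu_--\epsilon/4$ hold at the start, and Lemma 4.1 preserves them. After $O(\log(L_0R/\epsilon))$ tests, the gap is at most $\epsilon$. For the quantum statement, implement each query by Lemma 3.1 and take a union bound. ∎

### C.3 Proof of Theorem 4.3

Suppose the current point is within $R_j=2^{-j}R$ of $z^*$. Run Algorithm 2 on the balls of radius $R_j$ around it, with $L_0=3L_1R_j$ and accuracy $\mu R_j^2/8$. Then $\kappa=8L_1/\mu$, and the output satisfies
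$$\tfrac\mu2\|\hat z-z^*\|^2\le h(\hat x,y^*)-h(x^*,\hat y)\le\mu R_j^2/8.$$
Thus each run halves the distance bound. ∎

## D Proofs for Section 5

### D.1 Proof of Lemma 5.4

The function $Q_{x,y}(c)$ is jointly convex in $(x,c)$ and affine in $y$, so $h_{\mathcal C}$ is convex-concave. The minimizing pair $(p,s)$ is unique, and Danskin's theorem gives the gradient $(g,s)$ with $g=\Lambda(x-p)$. Adding the optimality conditions at two points gives
$$\|g-g'\|^2+\|s-s'\|^2\le\Lambda\big(\langle g-g',x-x'\rangle-\langle s-s',y-y'\rangle\big).$$
The Lipschitz bound follows from the Cauchy–Schwarz inequality. ∎

### D.2 Proof of Lemma 5.5

Conditions (E1)–(E3) consist of at most $N^2/2+2N+\ell N/2\le2N^2$ inequalities. In each of them, the test vector is determined before the random vectors paired with it are drawn. By Lemma A.2, the probability that any of them fails is at most $4N^{-2}<1$. ∎

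### D.3 Proof of Lemma 5.6

**Existence.** The set $\mathcal F_t$ is convex, because $\tau^2$ is convex and $\alpha\|r\|^2$ is a convex function of $(\alpha,\alpha r)$. The coordinate $a$ is bounded below on $\mathcal F_t$, so minimizing sequences for $Q_t$ are bounded, and $\alpha\|r\|^2$ is bounded along them.

Pass to a subsequence. Either all parameters converge, or $\alpha\to0$. In the second case $\alpha r\to0$, and the limit is a candidate with $\alpha=0$. The same argument applies in Step 5 unless $\theta\to1$. In that case $(1-\theta)c'$ tends to $(0,0,\chi)$ with $\chi\ge0$, so $c^+$ is itself a minimizer.

In both kinds of round, $c_t$ minimizes $Q_t$ over a convex set containing $\mathcal F_t$. Hence $S_t\ge0$ on $\mathcal F_t$.

**Size of the step.** The vector $e_t$ is orthogonal to $x_t$, to $\pi_{t-1}$ and to all earlier $p_j$. With the other parameters fixed, $Q_t$ therefore depends on $\tau$ through $-\tau+\frac52\Lambda\tau^2$. This gives $\bar\tau\le1/(5\Lambda)$.

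Consider a tilted round. Since $v_t\perp y_t,\bar s$, and $\rho\le\Lambda\bar\tau$ by (4),
$$Q_t(c_t)\le Q_t(c^+)=Q_t(\bar c)-\Lambda\bar\tau^2+\frac{\rho^2}{2\Lambda}\le Q_t(\bar c)-\tfrac12\Lambda\bar\tau^2.$$
The derivative of $Q_t$ at $\bar c$ is nonnegative in the direction $c'-\bar c$, and it equals $-\Lambda\bar\tau^2$ in the direction $c^+-\bar c$. Expanding the quadratic $Q_t$ around $\bar c$ gives
$$Q_t(c_t)\ge Q_t(\bar c)-\theta\Lambda\bar\tau^2+\tfrac\Lambda2\|p_t-\bar p\|^2.$$
Together these show that $\theta\ge1/2$ and $\|p_t-\bar p\|\le\bar\tau$. Hence $\tau_t\le2\bar\tau$ and $\tau_t=\theta\bar\tau+(1-\theta)\tau'\ge\bar\tau/2$. They also show that
$$S_t(\bar c)\le Q_t(\bar c)-Q_t(c_t)\le\Lambda\bar\tau^2.$$
In a plain round $c_t=\bar c$, and all these conclusions are immediate.

**Inequality (6).** Let $f=(\pi_{t-1}+e_t,-2r,\|r\|^2)$. This is (5) with $\alpha=\tau=1$ and $\chi=0$, but without the term $2\Lambda\tau^2$. For $0<\nu\le1$ we have
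$$((1-\nu)\bar\tau+\nu)^2\le(1-\nu)\bar\tau^2+\nu(2\bar\tau+\nu).$$
Therefore $(1-\nu)\bar c+\nu f+(0,0,2\Lambda\nu(2\bar\tau+\nu))$ is a candidate. Its slack is nonnegative, so
$$0\le\Lambda\bar\tau^2+\nu S_t(f)+2\Lambda\nu(2\bar\tau+\nu).$$
Take $\nu=\bar\tau$ if $\bar\tau>0$, and let $\nu\to0$ otherwise. In both cases $S_t(f)\ge-7\Lambda\bar\tau$. Moving $f$ by $14e_t$ increases $S_t$ by $14\Lambda\tau_t\ge7\Lambda\bar\tau$, which proves (6). ∎

### D.4 Proof of Lemma 5.7

For $j<i$ we have $c_j\in\mathcal F_i$, so $S_i(c_j)\ge0$. Also $S_i(c_i)=0$. We show by induction on $t$ that $S_i(c_t)\ge0$ for all $i<t$.

The slack $S_i$ ignores movement along $e_j$ for $j>i$, and $W_t^\perp\subseteq W_i^\perp$. By (6), the function $r\mapsto S_i(\pi_{t-1},-2r,\|r\|^2)$ is therefore nonnegative on $W_t^\perp$. It equals $\|r-P_tq_i\|^2$ plus a constant, so that constant is nonnegative. Every candidate (5) thus satisfies
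$$S_i(c)\ge\sum_jw_jS_i(c_j)+\alpha\|P_tq_i-r\|^2+2\Lambda\tau^2\ge0.\tag{7}$$
This handles $\bar c$ and $c'$.

It remains to treat $c^+$ in a tilted round. Put $\zeta_i=\rho\langle v_t,q_i\rangle$. Since $\bar\alpha\ge\bar\tau$, inequality (7) gives
$$S_i(c^+)=S_i(\bar c)+\zeta_i-\Lambda\bar\tau^2\ge\hat S_i+\bar\tau d_i^2+\zeta_i.$$
If $i$ is in the current block, then $\zeta_i=0$ and we are done.

Let $i\in O_t$. Because $v_t\perp W_t,\bar r$, we have $\langle v_t,q_i\rangle=\langle v_t,P_tq_i-\bar r\rangle$. Because the round is tilted, $\hat S_i\ge\Theta\bar\tau/2$. By (E1) and the choice of $\Theta$,
$$\zeta_i^2\le\Big(\frac{8\omega}\beta\Big)^2\bar\tau\cdot\bar\tau d_i^2\le\frac{\hat S_i\cdot\bar\tau d_i^2}{4\ell^2}.$$
Step 4 provides the orthogonality required by Lemma A.1, with $a_i=\bar\tau d_i^2$. Hence $S_i(c^+)>0$ for all $i\in O_t$, and
$$\sigma\big((S_i(c^+))_{i\in O_t}\big)\ge\sigma\big((\hat S_i)_{i\in O_t}\big).\tag{8}$$
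Since $c_t$ is a convex combination of $c^+$ and $c'$, the induction is complete. ∎

### D.5 Proof of Lemma 5.8

**Step 1: unrolling the cuts.** Let $r\in\{\bar r,r'\}$ belong to round $t$, and let $j\ge0$ be the largest multiple of $G$ below $t$. For $j<i\le t$, the vector $v_i$ is orthogonal to both $u_{i-1}$ and $u_j$. So $\|u_t-u_j\|^2=t-j\le G$. Since $r\perp u_j$, (E2) and (4) give
$$|\langle r,y^*\rangle|\le\beta(\sqrt G+\omega\sqrt N)\|r\|\le\|r\|/4.$$
Thus $\|r\|^2-2\langle r,y^*\rangle\ge-1/16$. Evaluating $c_t$ at $y^*$ by (5) and dropping nonnegative terms, we get
$$c_t(y^*)-\tfrac{15}{16}\ge\sum_{j<t}w_{tj}\big(c_j(y^*)-\tfrac{15}{16}\big)+\rho_t\langle v_t,y^*\rangle-\tau_t.$$

Define $\gamma_{tt}=1$, $\gamma_{tj}=\sum_{i<t}w_{ti}\gamma_{ij}$ for $j<t$, and $\gamma_{tj}=0$ for $j>t$. The weights $w_{ti}$ are nonnegative and sum to at most one, so $0\le\gamma_{tj}\le1$. Since $c_0(y^*)=1$, induction gives
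$$c_t(y^*)\ge\frac{15}{16}-\sum_{j\text{ plain}}\gamma_{tj}\tau_j+\sum_{j\text{ tilted}}\gamma_{tj}\big(\rho_j\langle v_j,y^*\rangle-\tau_j\big).\tag{9}$$

**Step 2: plain rounds.** Put $\tau_*=1/(16N)$. The plain rounds with $\tau_j<\tau_*$ contribute at most $1/16$ to the first sum in (9). Call the other plain rounds *heavy*. The first block contains none of them.

Fix a later block $J$, and let $O$ be the set of rounds before it. Put
$$\sigma_t=\sigma\big((S_i(c_t))_{i\in O}\big),\qquad\bar\sigma_t=\sum_{j<t}w_{tj}\sigma_j,\qquad D_t=\sum_{j\in J\text{ heavy}}\gamma_{tj}\tau_j.$$
For $t\in J$, inequalities (7) and (8), together with the superadditivity and homogeneity of $\sigma$, give $\sigma_t\ge\bar\sigma_t$. If $t\in J$ is heavy, then (7) and the test in Step 3 of Algorithm 3 give
$$\sigma_t\ge\bar\sigma_t+2\Lambda\tau_t^2,\qquad\bar\sigma_t\le\sigma\big((\hat S_i)_{i\in O}\big)<\Theta\tau_t.$$

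Consider the concave nondecreasing function
$$\psi(z)=\frac{2\Theta}\Lambda\ln\Big(1+\frac{\min\{z,\Theta\}}{\Theta\tau_*}\Big),\qquad\psi(0)=0.$$
We claim that $D_t\le\psi(\sigma_t)$ for all $t\le\max J$. Before $J$ we have $D_t=0$. For $t\in J$, induction and concavity give $\sum_jw_{tj}D_j\le\psi(\bar\sigma_t)$. This proves the claim when $t$ is not heavy.

If $t$ is heavy, $D_t$ has the additional term $\tau_t$. Since $\tau_t\le1/(5\Lambda)$, we have $\bar\sigma_t+2\Lambda\tau_t^2\le2\Theta\tau_t\le\Theta$. Therefore
$$\psi(\sigma_t)-\psi(\bar\sigma_t)\ge\frac{2\Theta}\Lambda\ln\Big(1+\frac{2\Lambda\tau_t^2}{\Theta\tau_*+\bar\sigma_t}\Big)\ge\frac{2\Theta}\Lambda\ln\Big(1+\frac{\Lambda\tau_t}\Theta\Big)\ge\tau_t,$$
which proves the claim.

It follows that $D_t\le\frac{2\Theta}\Lambda\ln(1+16N)\le4\Theta\ell/\Lambda$. This bound persists after $J$, where $D_t=\sum_jw_{tj}D_j$. Summing over the blocks,
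$$\sum_{j\text{ plain}}\gamma_{tj}\tau_j\le\frac1{16}+\frac{68\,\Theta\ell N}{n\Lambda}.\tag{10}$$

**Step 3: tilted rounds.** Put $A_{t,I}=\sum_{j\in I}\gamma_{tj}\rho_j$ and $A_t=A_{t,[N]}$. Note that $b_{t,I}=\sum_{j\in I}\gamma_{tj}\rho_jv_j$.

By Lemma 5.6, a tilted round $j$ has $\tau_j\le4\theta\bar\tau=\beta\rho_j/2$. Since $v_j\perp u_{j-1}$,
$$\langle v_j,y^*\rangle=\beta+\beta\sum_{i>j}\langle v_j,v_i\rangle.$$
Each pair $j<i$ lies in $I\times I'$ for exactly one pair $(I,I')$ of left and right halves of a dyadic interval. Hence
$$\sum_{j\text{ tilted}}\gamma_{tj}\big(\rho_j\langle v_j,y^*\rangle-\tau_j\big)\ge\frac\beta2A_t+\beta\sum_{(I,I')}\Big\langle b_{t,I},\sum_{i\in I'}v_i\Big\rangle.\tag{11}$$

In every round $\rho\le\rho_*:=2/(\beta\Lambda)$. We claim that $\|b_{t,I}\|^2\le\rho_*A_{t,I}$. For $t\in I$,
$$b_{t,I}=\theta\Big(\sum_j\bar w_jb_{j,I}+\rho v_t\Big)+(1-\theta)\sum_jw'_jb_{j,I}.$$
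The two terms in parentheses are orthogonal, by Step 4 of Algorithm 3. Convexity of the squared norm therefore gives
$$\|b_{t,I}\|^2\le\sum_jw_{tj}\|b_{j,I}\|^2+\rho_*\rho_t.$$
For $t\notin I$ the same holds without the last term. The claim follows by induction.

For $t\in I$, (E3) and the AM–GM inequality now give
$$\Big\langle b_{t,I},\sum_{i\in I'}v_i\Big\rangle\ge-\omega\sqrt{|I|\rho_*A_{t,I}}\ge-\frac{A_{t,I}}{2\ell}-\frac\ell2\,\omega^2\rho_*|I|.$$
The resulting bound is trivial for $t<\min I$. It is an affine inequality in $(b_{t,I},A_{t,I})$ that holds at $(0,0)$, so the recursion with weights $w_{tj}$ extends it to all $t>\max I$.

There are $\ell$ dyadic levels, so $\sum_IA_{t,I}\le\ell A_t$ and $\sum_I|I|=\ell N/2$. The right side of (11) is thus at least
$$-\frac{\beta\ell^2\omega^2\rho_*N}4=-\frac{8\ell^3N}{n\Lambda}.\tag{12}$$
Combining (9), (10) and (12),
$$c_t(y^*)\ge\frac78-\frac{(68\Theta\ell+8\ell^3)N}{n\Lambda}\ge\frac78-\frac{68}{256}\ge\frac12.\qquad∎$$

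### D.6 Proof of Theorem 5.1

**The hard function.** First let $N,n,m$ be as in Section 5.3. Fix a good run against a method that makes $N$ queries, and let $\hat x$ be its output. Choose a unit vector $e_{N+1}$ orthogonal to $\hat x$ and to all $x_t$ and $e_t$. Put
$$x^*=\pi_N+e_{N+1},\qquad c_*=(x^*,0,0),\qquad\mathcal C=\mathrm{conv}\{c_0,\dots,c_N,c_*\},\qquad h=h_{\mathcal C}.$$
Inequality (6) with $r=0$ gives $S_t(c_*)\ge0$. With Lemma 5.7, this shows that $S_t\ge0$ on $\mathcal C$ for every $t$. All the answers are therefore the true values and gradients of $h$, and the method outputs $\hat x$ on $h$.

We have $h(x^*,y)\le Q_{x^*,y}(c_*)=0$ for all $y$. By Lemma 5.8, $h(x,y^*)\ge0$ for all $x$. Hence $(x^*,y^*)$ is a saddle point of value $0$. Both $\|x^*\|$ and $\|y^*\|=\beta\sqrt N$ are at most $16\sqrt N$.

A cut in $\mathcal C$ with weight $\nu$ on $c_*$ has $\langle p,e_{N+1}\rangle=\nu$. Therefore
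$$h(\hat x,y^*)\ge\min_{0\le\nu\le1}\Big(\frac{1-\nu}2+\frac{\Lambda\nu^2}2\Big)\ge\frac14.$$

**Scaling.** Put $a=16\sqrt N/R$, and apply this construction to the method in rescaled coordinates. The function $\frac{L_1}{\Lambda a^2}h(ax,ay)$ has an $L_1$-Lipschitz gradient and a saddle point in $\mathcal X\times\mathcal Y$. Its gradient has norm at most $3L_1R$ on that set, so it satisfies Assumption 2.1. The method's error on it is at least $L_1R^2/(1024\Lambda N)$. This exceeds $\epsilon$ whenever $1024\Lambda N<\kappa$.

**Choice of $N$.** Let $N$ be the least power of two that is at least $64$ and at least (3), and pad the method to $N$ queries. Use only $n'=\min\{n,N\}$ coordinates of $y$. For large $C$ we have $4(\ell+6)\le n'\le N$ and $m\ge2N+2$. By (4),
$$\Lambda N=O\Big(\ell^3N+\ell^5+\frac{\ell^3N^2}n+\frac{\ell^5N^3}{n^3}\Big).$$
This is less than $\kappa/1024$ when $C$ is large enough. ∎

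### D.7 Proof of Corollary 5.2

**(a)** If $n\ge\kappa^{1/3}$, then $\sqrt{n\kappa}\le n\kappa^{1/3}$. Theorem 5.1 gives the lower bound for large $\kappa$, and there is nothing to prove for bounded $\kappa$.

For the upper bound, extragradient uses $O(\kappa)$ queries [14]. If $n\le\kappa$, Theorem 4.2 gives $\tilde O(\sqrt{n\kappa})$. Finally, apply Lemma 3.3 to $\mathcal X\times\mathcal Y$ with $s_j=(-\nabla_xh,\nabla_yh)(z_j)$. By convexity and concavity, the gap of $\sum_jw_jz_j$ is at most $\max_z\sum_jw_j\langle s_j,z-z_j\rangle$. So $\tilde O(m)$ queries also suffice.

**(b)** Let $h$ come from Theorem 5.1 with smoothness $L_1/2$, radius $R'=R/\sqrt2$ and accuracy $4\mu R'^2$, and let $(x^*,y^*)$ be its saddle point, of value $0$. A query to
$$h_\mu=h+\tfrac\mu2\|x\|^2-\tfrac\mu2\|y\|^2$$
costs one query to $h$. The saddle point $z_\mu$ of $h_\mu$ satisfies $h_\mu(x_\mu,y^*)\le h_\mu(x^*,y_\mu)$, that is,
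$$0\le h(x_\mu,y^*)-h(x^*,y_\mu)\le\tfrac\mu2\big(\|(x^*,y^*)\|^2-\|z_\mu\|^2\big).$$
Hence $\|z_\mu\|\le R$ and $h(x_\mu,y^*)\le\mu R'^2$.

The function $h(\cdot,y^*)$ is nonnegative and $(L_1/2)$-smooth, so its square root is $\frac12\sqrt{L_1}$-Lipschitz. Any $\hat z$ with $\|\hat z-z_\mu\|^2\le\mu R^2/L_1$ therefore has $h(\hat x,y^*)\le4\mu R'^2$. Theorem 5.1 rules this out within (3) queries, with $\kappa=L_1/(8\mu)$. ∎
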